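# On the Necessity of Random Snapshots in SARAH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loopless SARAH (L2S) recomputes the full gradient with probability $1/m$ at each step, whereas SARAH with a fixed inner loop does so once every $m$ steps. The coin is commonly viewed as a convenience for the analysis. We show that on finite sums of $1/L$-cocoercive operators it enlarges the admissible step size by a factor polynomial in $m$. L2S converges for every $m$ and every step size $\eta\le 1/L$. With a fixed loop, the critical step size is $\Theta\big(1/(Lm^{1/4})\big)$. Below it, SARAH converges on every problem. Above it, there is a strongly monotone problem with two distinct components on which SARAH diverges exponentially for every sequence of sampled indices. Randomizing the loop length over a window of relative width $34\eta L$ restores convergence.

## 1 Introduction

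Consider the finite-sum equation
$$
G(x):=\frac1n\sum_{i\in[n]}G_i(x)=0,\qquad x\in\mathbb R^d, \tag{1}
$$
and suppose that it has a solution $x^*$. Empirical risk minimization is the case $G_i=\nabla f_i$. Fixed-point problems for an average of nonexpansive maps also take this form.

SARAH (Nguyen et al., 2017) iterates $x_{t+1}=x_t-\eta v_t$, where
$$
v_t=\begin{cases}G(x_t)&\text{if $t$ is a snapshot time},\\ v_{t-1}+G_{i_t}(x_t)-G_{i_t}(x_{t-1})&\text{otherwise}.\end{cases} \tag{2}
$$
The indices $i_t$ are independent and uniform on $[n]$, and $t=0$ is a snapshot time. In *fixed-length SARAH* the snapshot times are the multiples of $m$ (Nguyen et al., 2019; Beznosikov and Gasnikov, 2022). In L2S (Li, Ma and Giannakis, 2020), also known as PAGE (Z. Li et al., 2021), each $t\ge1$ is a snapshot time independently with probability $1/m$. The usual choice is $m=\Theta(n)$.

Li, Ma and Giannakis proved that L2S admits an $n$-independent step size on convex problems, and they credited the random schedule for this. Is the coin needed by the algorithm, or only by the proof?

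Their proof combines a bound on the mean square error (MSE) of $v_t$, which uses only cocoercivity, with descent of the objective. An objective turns out to stabilize fixed loops as well (Section 4.2). To isolate the effect of the coin, we therefore keep cocoercivity and drop the objective. Schedules will be compared through the following notion.

**Definition 1.** A step size is *safe* for a schedule on a class of problems if $\sum_{t\ge0}\mathbb E\|G(x_t)\|^2<\infty$ for every problem in the class and every $x_0$.

Our contributions are the following.

- **L2S needs no objective.** Every $\eta\le1/L$ is safe for L2S, for all $m$ and without strong monotonicity.
- **A sharp threshold for fixed loops.** The critical step size of fixed-length SARAH is $\Theta\big(1/(Lm^{1/4})\big)$. To our knowledge, this is the first polynomial separation between two variance reduction methods that differ only in their snapshot schedule.
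- **Little randomness suffices.** A loop length that is uniform on a window of width $w$ makes step sizes of order $w/(mL)$ safe.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $R:=\|x_0-x^*\|$. For a random vector, $\|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}$. Complexity means the expected number of evaluations of the $G_i$.

## 2 Preliminaries

We first state the assumptions, each of which is required for all $x,y\in\mathbb R^d$.

**Assumption 1.** $\frac1n\sum_i\|G_i(x)-G_i(y)\|^2\le L\langle G(x)-G(y),x-y\rangle$.

**Assumption 2.** Each $G_i$ is $1/L$-cocoercive, that is, $\|G_i(x)-G_i(y)\|^2\le L\langle G_i(x)-G_i(y),x-y\rangle$.

**Assumption 3.** $G$ is $\mu$-strongly monotone for some $\mu>0$, that is, $\langle G(x)-G(y),x-y\rangle\ge\mu\|x-y\|^2$.

Gradients of convex $L$-smooth functions satisfy Assumption 2, which implies Assumption 1. Our convergence results use the weaker of the two, and our counterexample satisfies the stronger. Under Assumption 3 we write $\kappa:=L/\mu$.

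### 2.1 Recap of SARAH

The iterates depend on $\eta$ and $G_i$ only through $g_i:=\eta G_i$. The lemmas and the Appendix therefore use $g_i$, $g:=\eta G$ and a unit step size, with $v_t$ rescaled accordingly. Set
$$
a:=\eta L,\qquad T:=I-g,\qquad e_t:=v_t-g(x_t).
$$
For $a\le1$ the map $T$ is nonexpansive. The next lemma underlies the known MSE bounds (Nguyen et al., 2017; Beznosikov and Gasnikov, 2022).

**Lemma 1.** Let Assumption 1 hold, and let $t$ not be a snapshot time. Put $\Delta_t:=v_t-v_{t-1}$ and $r_t:=\langle g(x_t)-g(x_{t-1}),x_t-x_{t-1}\rangle$. With $\mathbb E'$ denoting expectation over $i_t$,
$$
\mathbb E'e_t=e_{t-1},\qquad \mathbb E'\|e_t-e_{t-1}\|^2\le\mathbb E'\|\Delta_t\|^2\le ar_t,\qquad
\mathbb E'\|v_t\|^2=\|v_{t-1}\|^2-2r_t+\mathbb E'\|\Delta_t\|^2 .
$$

Within a loop, the error is thus a martingale and $\mathbb E\|v_t\|^2$ decreases. A snapshot replaces $v$ by $v-e$, which can increase the norm when $\langle v,e\rangle<0$. The schedules differ in how well they control this inner product.

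## 3 Step Sizes and Snapshot Schedules

This section treats geometric, fixed and uniform loop lengths in turn. The proofs are in the Appendix.

### 3.1 L2S for Cocoercive Problems

Let $\tilde v_t$ be the value of the second branch of (2), which L2S keeps or discards according to its coin. Put $\tilde v_0:=g(x_0)$ and $\tilde e_t:=\tilde v_t-g(x_t)$. Because the schedule is memoryless, the expected future displacement due to the current error is always $-(m-1)\tilde e_t$. This suggests measuring distance from a displaced point.

**Lemma 2.** Let Assumption 1 hold with $a\le1$, and let $\alpha\in[\frac a{2-a},1]$. Define $c_\alpha:=(m-1)(\frac m\alpha-m+1)$ and
$$
\Psi_t:=\|x_t-x^*-(m-1)\tilde e_t\|^2+c_\alpha\|\tilde e_t\|^2+m(m-1)\|\tilde v_t\|^2 .
$$
With $\mathbb E_t$ denoting expectation given the history just before the coin at time $t$,
$$
\mathbb E_t\Psi_{t+1}\le\Psi_t-\langle g(x_t),x_t-x^*\rangle-\frac{c_\alpha}m\|\tilde e_t\|^2-m(m-1)\Big(2-a-\frac a\alpha\Big)\mathbb E_t r_{t+1}.
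$$

**Theorem 1.** Under Assumption 1, L2S with any $m\ge1$ and $\eta\le1/L$ satisfies
$$
\sum_{t\ge0}\mathbb E\|G(x_t)\|^2\le\frac L\eta\Big(R^2+\eta^2m^2\|G(x_0)\|^2\Big), \tag{3}
$$
and $x_t$ converges almost surely to a solution. If Assumption 3 also holds and $\eta\le1/(2L)$, then
$$
\mathbb E\|x_t-x^*\|^2\le2\Big(1-\tfrac14\min\{\eta\mu,\tfrac1m\}\Big)^t\Big(R^2+\eta^2m^2\|G(x_0)\|^2\Big).
$$

### 3.2 Fixed-Length SARAH Below the Threshold

With a fixed loop, we must bound the correlation of $e_m$ with $g(x_m)$ at one predictable time. Define the dissipation of a loop started at $x$ by
$$
D(x):=\|g(x)\|^2-\mathbb E\|v_m\|^2,
$$
where $v_m$ is computed by the recursive branch of (2). The key lemma says that wherever the dissipation is small, $g$ is close to a slowly varying map.

**Lemma 3.** Let Assumption 1 hold with $a\le1$, and let $2\le h\le m$ be an integer. The map $\Phi_h:=\frac2{h(h-1)}\sum_{s=1}^{h-1}(I-T^s)$ is $(4/h)$-Lipschitz, and for every $x$,
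$$
\|g(x)-\Phi_h(x)\|^2\le\Big(38+\frac{16ah^2}m\Big)D(x).
$$

The vector $\Phi_h(x_m)$ is only weakly correlated with the error. The remainder $g(x_m)-\Phi_h(x_m)$ is charged to the dissipation of the *next* loop. Choosing $h\approx m^{3/4}$ balances the two.

**Theorem 2.** Under Assumption 1, fixed-length SARAH with $\eta\le10^{-3}/(Lm^{1/4})$ satisfies (3).

### 3.3 Fixed-Length SARAH Above the Threshold

The exponent $1/4$ cannot be improved.

**Theorem 3.** There is an absolute constant $C_*$ with the following property. Let $m\ge1$, let $n$ be even, and let $\eta\ge C_*/(Lm^{1/4})$. Then there exist a finite dimension $d$, a point $x_0$, and strongly monotone operators $G_1,\dots,G_n$ that satisfy Assumption 2 and vanish at the origin, such that fixed-length SARAH has $\|G(x_t)\|\to\infty$ exponentially fast for every sequence of indices.

**Where does the exponent come from?** The following heuristic guides the construction. The iterate follows a helix whose direction turns in about $h$ steps. Cocoercivity forces such a helix to lose a fraction $m/(ah^2)$ of its speed per loop.

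One sampled step creates an error of relative size $a$ and random sign. Over a loop, the two signs lead to positions that differ by $am$ times the speed. If this exceeds the radius of the helix, which is $h$ times the speed, the operator can steer the two cases differently. It does so in such a way that $v$ opposes $e$ when the snapshot arrives, and the snapshot then raises the speed by a fraction $a$.

Divergence thus requires $h\lesssim am$ and $m/(ah^2)\lesssim a$. These conditions are compatible when $a^4m\gtrsim1$.

**Corollary 1.** Under either Assumption 1 or Assumption 2, the supremum of the safe step sizes is $\Theta(1/L)$ for L2S and $\Theta\big(1/(Lm^{1/4})\big)$ for fixed-length SARAH.

The gap carries over to complexity when $\mu$ is unknown.

**Corollary 2.** Let Assumptions 2 and 3 hold with $n$ even, and require $\mathbb E\|x-x^*\|^2\le\epsilon R^2$ for some $\epsilon<1$. L2S with $\eta=1/(2L)$ and $m=n$ has complexity $\mathcal O\big((n+\kappa)\ln(n/\epsilon)\big)$. Suppose that fixed-length SARAH, with $(\eta,m)$ depending only on $(n,L)$, converges on all such problems. Then its worst-case complexity is $\Omega\big(n^{1/4}\kappa\ln(1/\epsilon)\big)$ for every $\kappa\ge2C_*$.

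### 3.4 SARAH with a Randomized Loop Length

The counterexample relies on knowing when the snapshot will arrive. A modest uncertainty is enough to exclude it.

**Theorem 4.** Let Assumption 1 hold, and let the loop lengths be independent and uniform on $\{m-w+1,\dots,m\}$, where $1\le w\le m$. If $\eta\le w/(34mL)$, then (3) holds.

The original SARAH restarts from a uniformly chosen inner iterate. The iterates that it retains follow the schedule with $w=m$, so it also admits an $n$-independent step size.

## 4 Discussions

### 4.1 Comparison with Earlier Work

d1) *Fixed loops.* The closest result is that of Beznosikov and Gasnikov (2022). Under Assumptions 2 and 3, they prove linear convergence of fixed-length SARAH with $\eta=2/(9L)$ and $m=10\kappa$. Zhang et al. (2019) also study SARAH for strongly monotone operators. Theorem 3 shows that at a constant step size some condition linking $m$ to $\kappa$ is unavoidable for large $m$. Theorem 2 identifies the step size at which no such condition is needed.

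d2) *Loopless SARAH.* Condat and Richtárik (2025) sharpen the analysis of L2S for gradients with $\eta<1/L$. Their Lyapunov function combines $\|e_t\|^2$ and $\|v_t\|^2$ with the objective. Lemma 2 uses the same two terms and needs no objective. For operators, Cai et al. (2024) combine the estimator with Halpern anchoring and batches of size $\lceil\sqrt n\rceil$, and Tran-Dinh (2025) combines it with acceleration. Unbiased estimators are treated by Davis (2023). Theorem 1 concerns the unmodified method with a single sample, and we do not claim a better oracle complexity for (1) than these other methods.

d3) *The value of the coin.* For SVRG, the advantages of the loopless form (Kovalev et al., 2020) are shared by a variant with a fixed loop (Sebbouh et al., 2019). In the context of prox-linear methods, Wu and Grimmer (2024) ask whether random epoch lengths can strictly improve guarantees. Corollary 1 shows that they can for SARAH. Morin and Giselsson (2022) found that biased table-based methods need smaller steps on cocoercive operators than on gradients. The gap here is caused by the schedule, with the estimator unchanged.

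d4) *Borrowed ideas.* The displaced point in Lemma 2 is a virtual iterate in the spirit of Mania et al. (2017). The bias of SARAH is also controlled loop by loop in Driggs et al. (2022). Prescribing an operator along trajectories and extending it by Kirszbraun's theorem is standard in operator interpolation (Ryu et al., 2020). The shift operator is a classical hard instance for averaged iterations (Cominetti et al., 2014). Randomizing a trajectory length to avoid resonance is familiar from hybrid Monte Carlo (Mackenzie, 1989).

### 4.2 Why Gradients Are Different

The polynomial separation does not occur when $G_i=\nabla f_i$ with $f_i$ convex and $L$-smooth. Let $F=\frac1n\sum_if_i$ and $\eta\le1/(3L)$, and use unscaled variables. Smoothness gives
$$
F(x_{t+1})\le F(x_t)-\tfrac\eta2\big(\|\nabla F(x_t)\|^2+\tfrac23\|v_t\|^2-\|e_t\|^2\big).
$$
Within a loop, Lemma 1 gives $\mathbb E\|e_t\|^2\le\frac15\|\nabla F(x_0)\|^2$, and hence
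$$
\mathbb E\|v_t\|^2\ge\mathbb E\|v_m\|^2\ge\tfrac12\mathbb E\|\nabla F(x_m)\|^2-\tfrac15\|\nabla F(x_0)\|^2 .
$$
Summing over the loop shows that $F+\frac{\eta m}6\|\nabla F\|^2$ decreases in expectation by at least $\frac\eta2\sum_{t<m}\mathbb E\|\nabla F(x_t)\|^2$. An $n$-independent step size is therefore available if there is an objective or a sufficiently random schedule.

## 5 Conclusions and Future Work

On cocoercive finite sums, replacing the coin of L2S by a counter reduces the critical step size by a factor of order $m^{1/4}$. For a window of width $w$, it is natural to conjecture a critical step size of order $(m^{-1/4}+w/m)/L$. We have proved this for $w=1$ and $w=\Theta(m)$, and the intermediate range remains open. The dimension of our counterexample grows with $m$, so the threshold in bounded dimension is also unknown.

# Appendix

## A Useful Lemmas and Facts

**Proof of Lemma 1.** We have $\mathbb E'\Delta_t=g(x_t)-g(x_{t-1})$ and $e_t-e_{t-1}=\Delta_t-\mathbb E'\Delta_t$. Together with Assumption 1, this gives the first two claims. For the third, expand $\|v_{t-1}+\Delta_t\|^2$ and use $v_{t-1}=x_{t-1}-x_t$. ∎

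**Lemma 4** (Kirszbraun, 1934). An $\ell$-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to an $\ell$-Lipschitz map on $\mathbb R^d$.

For the rest of this section, let Assumption 1 hold with $a\le1$. Consider a single loop from a deterministic $x_0$, with the recursive branch used for $t=1,\dots,m$. Let $\mathcal F_s:=\sigma(i_1,\dots,i_s)$, so that $v_s$, $e_s$ and $x_{s+1}$ are $\mathcal F_s$-measurable. Put $Q_{s,t}:=\sum_{j=s+1}^t\mathbb E\|\Delta_j\|^2$. By Lemma 1, for $0\le s\le t\le m$,
$$
\mathbb E\|e_t-e_s\|^2\le Q_{s,t}\le a\big(\mathbb E\|v_s\|^2-\mathbb E\|v_t\|^2\big). \tag{4}
$$

Freezing the error at time $s$ defines the $\mathcal F_s$-measurable points $x_{s|s}:=x_s$ and $x_{j+1|s}:=Tx_{j|s}-e_s$. In particular, $x_{t|0}=T^tx_0$. Since $x_{j+1}=Tx_j-e_j$ and $T$ is nonexpansive,
$$
\|x_t-x_{t|s}\|\le\sum_{j=s}^{t-1}\|e_j-e_s\|,\qquad s\le t\le m+1. \tag{5}
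$$

**Lemma 5.** If $\varphi$ is $\ell$-Lipschitz, $y$ is $\mathcal F_s$-measurable and $s\le t\le m$, then
$$
|\mathbb E\langle e_t-e_s,\varphi(x_t)-y\rangle|\le\ell(t-s)Q_{s,t}.
$$
Moreover, for $N\le m$,
$$
\sum_{t<N}\mathbb E\langle g(x_t),x_t-x^*\rangle\le\|x_0-x^*\|^2-\mathbb E\|x_N-x^*\|^2+m^2Q_{0,N}. \tag{6}
$$

*Proof.* As $\mathbb E[e_t-e_s\mid\mathcal F_s]=0$, we may replace $y$ by $\varphi(x_{t|s})$. Cauchy–Schwarz, (4) and (5) then give the first claim.

Assumption 1 implies
$$
\|g(x)\|^2\le a\langle g(x),x-x^*\rangle, \tag{7}
$$
so $\|Tx-x^*\|^2\le\|x-x^*\|^2-\langle g(x),x-x^*\rangle$. Expanding $x_{t+1}=Tx_t-e_t$ and using the first claim with $s=0$ yields
$$
\mathbb E\|x_{t+1}-x^*\|^2\le\mathbb E\|x_t-x^*\|^2-\mathbb E\langle g(x_t),x_t-x^*\rangle+(2t+1)Q_{0,t}.
$$
Summing over $t<N$ proves (6). ∎

By (7), the bound (3) follows once we show, for the whole run, that
$$
\sum_{t\ge0}\mathbb E\langle g(x_t),x_t-x^*\rangle\le R^2+m^2\|g(x_0)\|^2. \tag{8}
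$$

## B Technical Proofs in Section 3.1

### B.1 Proof of Lemma 2

Take $x^*=0$, drop the index $t$, and write $g=g(x)$. Then $\Psi=P+\frac{m(m-1)}\alpha Z$, where
$$
P:=\|x\|^2-2(m-1)\langle\tilde e,x\rangle,\qquad Z:=\|\tilde e\|^2+\alpha\|\tilde v\|^2 .
$$
The coin sets $e=0$ with probability $1/m$ and $e=\tilde e$ otherwise, and $v=g+e$.

Given the coin, Lemma 1 bounds the expectation of $Z_{t+1}$ by $\|e\|^2+\alpha\|v\|^2-(2\alpha-a-\alpha a)r_{t+1}$. Averaging over the coin,
$$
\mathbb E_tZ_{t+1}\le Z-\frac1m\Big((1+\alpha)\|\tilde e\|^2+2\alpha\langle g,\tilde e\rangle\Big)-(2\alpha-a-\alpha a)\,\mathbb E_tr_{t+1}.
$$

Given the coin, $\tilde e_{t+1}$ has mean $e$, so $P_{t+1}$ has mean
$$
\|x-v\|^2-2(m-1)\langle e,x-v\rangle=\|x-g\|^2-2m\langle e,x\rangle+2m\langle g,e\rangle+(2m-1)\|e\|^2 .
$$
Averaging over the coin,
$$
\mathbb E_tP_{t+1}=P-2\langle g,x\rangle+\|g\|^2+2(m-1)\langle g,\tilde e\rangle+(m-1)\Big(2-\frac1m\Big)\|\tilde e\|^2 .
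$$

In $\mathbb E_t\Psi_{t+1}$ the two terms in $\langle g,\tilde e\rangle$ cancel. The coefficient of $\|\tilde e\|^2$ is $-(m-1)(\frac1\alpha-1+\frac1m)=-c_\alpha/m$. Finally, $\|g\|^2\le\langle g,x\rangle$ by (7). ∎

### B.2 Proof of Theorem 1

Take $\alpha=1$ in Lemma 2. Since $\Psi_t\ge0$, $r_t\ge0$ and $\Psi_0=R^2+m(m-1)\|g(x_0)\|^2$, telescoping gives (8).

The nonnegative supermartingale $\Psi_t$ converges almost surely. Its decrements are summable, so $g(x_t)\to0$ and $(m-1)\tilde e_t\to0$ almost surely. Hence $\|x_t-x^*\|$ converges almost surely. This holds simultaneously for a countable dense set of solutions, and therefore for all solutions. The sequence is bounded and its cluster points are solutions, so it converges.

For the linear rate, let $a\le1/2$ and $\alpha=1/2$. Then $c_\alpha=m^2-1\ge(m-1)^2$ and $2-a-a/\alpha\ge1/2$. Assumption 3 gives
$$
\mathbb E_tr_{t+1}\ge\eta\mu\,\mathbb E_t\|v_t\|^2\ge\eta\mu\big(1-\tfrac1m\big)\|\tilde v_t\|^2 .
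$$
The decrement in Lemma 2 is therefore at least
$$
\eta\mu\|x_t-x^*\|^2+\frac{c_\alpha}m\|\tilde e_t\|^2+\frac{\eta\mu}4m(m-1)\|\tilde v_t\|^2 .
$$
The claim follows because
$$
\tfrac12\|x_t-x^*\|^2\le\Psi_t\le2\|x_t-x^*\|^2+3c_\alpha\|\tilde e_t\|^2+m(m-1)\|\tilde v_t\|^2 . \qquad∎
$$

## C Technical Proofs in Section 3.2

### C.1 Proof of Lemma 3

Each $I-T^s$ is 2-Lipschitz, which gives the Lipschitz constant of $\Phi_h$. Run one loop from $x_0=x$, and write $D=D(x)$ and $Q=Q_{0,m}\le aD$.

*Step 1: chords barely grow.* Let $Y_t:=x_t-x_{t+h}=\sum_{j=t}^{t+h-1}v_j$ for $0\le t\le m-h$. We have $Y_{t+1}=Tx_t-Tx_{t+h}+(e_{t+h}-e_t)$. Lemma 5 and (4) give
$$
\mathbb E\|Y_{t+1}\|^2\le\mathbb E\|Y_t\|^2+(2h+1)Q_{t,t+h}.
$$
Each index belongs to at most $h$ windows, so $\mathbb E\|Y_t\|^2\le\mathbb E\|Y_0\|^2+3h^2Q$.

*Step 2: some chord is long.* Among $\lfloor m/h\rfloor$ disjoint windows, one has $Q_{t,t+h}\le2hQ/m$. For this $t$ and $t\le j<t+h$, Cauchy–Schwarz gives $\mathbb E\|v_j-v_t\|^2\le2h^2Q/m$. Also $\mathbb E\|v_j\|^2\ge\|v_0\|^2-D$. The variance identity gives
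$$
\|Y_t/h\|^2\ge\frac1h\sum_{j=t}^{t+h-1}\big(\|v_j\|^2-\|v_j-v_t\|^2\big).
$$
Together with Step 1, this shows that
$$
\mathbb E\|Y_0\|^2\ge h^2\big(\|v_0\|^2-\Gamma\big),\qquad\Gamma:=D+\Big(3+\frac{2h^2}m\Big)Q .
$$

*Step 3: $v_0$ is close to an average velocity.* Let $X_s:=x_0-x_s$. Monotonicity of $g$ between $x_0$ and $x_s$ gives
$$
2\langle v_0,X_s\rangle\ge2\langle v_s-e_s,X_s\rangle=\|X_{s+1}\|^2-\|X_s\|^2-\|v_s\|^2-2\langle e_s,X_s\rangle .
$$
By Lemma 5, $|\mathbb E\langle e_s,X_s\rangle|\le sQ$. Put $V:=\frac2{h(h-1)}\sum_{s<h}X_s$. Summing over $s<h$ and using $X_h=Y_0$,
$$
h(h-1)\,\mathbb E\langle v_0,V\rangle\ge h^2(\|v_0\|^2-\Gamma)-h\|v_0\|^2-h(h-1)Q .
$$
Thus $\mathbb E\langle v_0,V\rangle\ge\|v_0\|^2-2\Gamma-Q$.

The vector $V$ is a convex combination of the $v_j$, so $\mathbb E\|V\|^2\le\|v_0\|^2$. It follows that $\mathbb E\|v_0-V\|^2\le4\Gamma+2Q$. By (4) and (5), $\|V-\Phi_h(x)\|_{L^2}\le\sqrt Q$. Therefore
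$$
\|g(x)-\Phi_h(x)\|^2\le8\Gamma+6Q=8D+\Big(30+\frac{16h^2}m\Big)Q\le\Big(38+\frac{16ah^2}m\Big)D. \qquad∎
$$

### C.2 Proof of Theorem 2

The case $m=1$ is covered by Theorem 1. For $m\ge2$, take $h=\lceil m^{3/4}\rceil\le2m^{3/4}$ and $H:=38+16ah^2/m$. The step size condition gives $am/h\le10^{-3}$ and $aH\le1/25$.

Consider one loop. Since $v_m=g(x_m)+e_m$,
$$
\mathbb E\|g(x_m)\|^2\le\mathbb E\|v_m\|^2-2\mathbb E\langle e_m,g(x_m)\rangle .
$$
Write $g=\Phi_h+(g-\Phi_h)$. Apply Lemma 5 to the first part, and Cauchy–Schwarz with Lemma 3 to the second. Using $Q_{0,m}\le aD(x_0)$,
$$
\begin{aligned}
\mathbb E\|g(x_m)\|^2&\le\|g(x_0)\|^2-D(x_0)+\frac{8am}hD(x_0)+2\sqrt{aH\,D(x_0)\,\mathbb ED(x_m)}\\
&\le\|g(x_0)\|^2-\tfrac34D(x_0)+\tfrac14\mathbb ED(x_m).
\end{aligned}
$$
Hence the nonnegative function $\|g\|^2-D/4$ decreases in expectation by at least $D/2$ from one snapshot to the next. This gives $\sum_k\mathbb ED(x_{km})\le2\|g(x_0)\|^2$. Summing (6) over all loops bounds the left side of (8) by $R^2+2am^2\|g(x_0)\|^2$, and $2a\le1$. ∎

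## D Technical Proofs in Section 3.3

For $m$ below an absolute constant $m_0$, choose $C_*\ge3m_0^{1/4}$. Then $\eta L\ge3$, and $G_i(x)=Lx$ proves Theorem 3. From now on $m\ge m_0$, and
$$
\delta:=m^{-1/4},\qquad h:=\lceil\delta^{-3}\rceil,\qquad\beta:=\delta^5 .
$$
The symbols $c,c_0,C$ denote positive absolute constants. They do not depend on a further large absolute constant $K\ge1$, which is fixed in Section D.2. The value $m_0$ is chosen after $K$.

We prescribe two operators $g_+$ and $g_-$ along a family of trajectories indexed by sign sequences $s\in\{\pm1\}^{\mathbb Z}$. Time runs over $\mathbb Z$. The sign $s_k$ will record which operator is sampled at time $km+1$.

### D.1 The Construction

**A travelling pulse.** Let $U$ be the right shift on $\ell^2(\mathbb Z)$. Let $p_0$ be the unit vector proportional to $\cos^2(\pi j/2h)$ on $|j|\le h$ and zero elsewhere. Put
$$
p_t:=U^tp_0,\qquad P:=I-(1-\beta)U,\qquad u_t:=Pp_t .
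$$
These vectors have the following properties.

- (p1) $c\delta^3\le\|u_t\|\le C\delta^3$ and $\|u_{t+1}-u_t\|\le C\delta^6$.
- (p2) If $|j-t|\le c_0h$, then $\langle u_j,u_t\rangle\ge c\delta^6$. Otherwise $\|p_j-p_t\|\ge c$.
- (p3) $\langle u_j,p_t\rangle$ is nonnegative for $t\le j$ and at most $\beta$ for $t>j$. Its absolute value is at most $C\beta$ for $|t-j|\le1$.

Indeed, the profile $\cos^2$, extended by zero, has a Lipschitz derivative. So $\|p_0-p_1\|=\Theta(1/h)$, and second differences have norm $\mathcal O(1/h^2)$. This gives (p1) and the first half of (p2), also with $p_t-p_{t+1}$ in place of $u_t$.

The autocorrelation $\rho(l):=\langle p_0,p_l\rangle$ is even and nonincreasing in $|l|$, because $p_0$ is a nonnegative combination of indicators of symmetric intervals. For $l=\lfloor c_0h\rfloor$ we have $\langle p_0-p_1,p_0-p_l\rangle\ge cl\delta^6$, and hence $\|p_0-p_l\|\ge c$. Monotonicity of $\rho$ then gives the second half of (p2). Property (p3) follows from $\langle u_j,p_t\rangle=\rho(t-j)-(1-\beta)\rho(t-j-1)$ and $1-\rho(2)\le C\delta^6$.

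**Its amplitude.** Let
$$
\Lambda:=(1-\beta)^m+3\delta(1-\beta)^{m-1}-\delta(1-\beta)^{m-2}=1+\delta+\mathcal O(\delta^2).
$$
Put $J_{km}:=3\delta\Lambda^k$, $J_{km+1}:=-\delta\Lambda^k$, and $J_t:=0$ at all other times. Define $A_t$ by
$$
A_{km-1}=\Lambda^k,\qquad A_t=(1-\beta)A_{t-1}+J_t .
$$
These conditions are consistent by the choice of $\Lambda$. For $|t-km|\le m$ we have $A_t=\Lambda^k(1+\mathcal O(\delta))$.

**Scalar profiles.** Let
$$
\chi(t):=\mathbf 1_{1\le t\le m-1},\qquad\theta(t):=\chi(t)\min\Big\{1,\frac{t-1}h\Big\},\qquad b(t):=\sum_{j<t}\big(\chi(j)-\theta(j)\big).
$$
Then $0\le b\le h$, and $b$ is constant for $t\ge h+1$. Define $z(t)=0$ for $t\le1$, and
$$
z(t+1)=z(t)-f(t)+\frac{\chi(t)}m,\qquad f(t):=\frac{z(t)+8\cdot\mathbf 1_{t=m}}m .
$$
With $r:=1-1/m$, we have $z(t)=1-r^{t-1}$ for $1\le t\le m$, and $0<z(m+l)\le r^lz(m)$ for $l\ge0$. The maximum of $z$ is $z(m)\ge1/2$, and $z\ge c$ on $[m/2,5m/2]$.

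The profiles $\theta$, $b$ and $z$ vanish for $t\le1$ and are nondecreasing up to $m/2$. On $[1,m/2]$, the increments of $z$ are at least $1/(2m)$. Those of $\theta$ and $b$ are at most $1/h$ and $1$, respectively.

**The fast component.** Put $W_k:=4\delta\Lambda^ku_{km}$, so that $\|W_k\|\le C\delta^4\Lambda^k$. Define the offsets
$$
O_{k,t}:=b\big(t-(k-1)m\big)W_k-\sum_{j\in\{km,km+1\},\ j\le t}J_jp_j .
$$
The offset $O_{k,t}$ is supported within distance $h+1$ of the site $km$ and has norm at most $C\delta\Lambda^k$. It vanishes for $t\le(k-1)m+1$ and is constant for $t\ge km+1$. Let
$$
y_t:=A_tp_t+\sum_kO_{k,t},\qquad\gamma_t:=A_tu_t+\sum_k\theta(t-km)W_{k+1}.
$$
Substituting the recursions for $A_t$ and $b$ gives
$$
y_{t+1}=y_t-\gamma_t+\sum_k\chi(t-km)W_{k+1}.
$$

**Dependence on the signs.** For a site $j$, let $km$ be the nearest multiple of $m$, with ties broken downwards. Let $\psi_j=0$ if $|j-km|\le m/8$, let $\psi_j=\pi/2$ if $|j-km|\ge m/4$, and interpolate linearly in between. The unit vectors $n_j(s):=(s_{k-1}\cos\psi_j,\ \sin\psi_j)$ satisfy $\|n_{j+1}-n_j\|\le C/m$. They define an isometry
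$$
E_s:\ell^2(\mathbb Z)\to\ell^2(\mathbb Z;\mathbb R^2),\qquad(E_sy)(j):=y(j)\,n_j(s).
$$

**The nodes.** We work in $\ell^2(\mathbb Z)\oplus\ell^2(\mathbb Z;\mathbb R^2)$ and call the two summands slow and fast. Let $\xi_k$ be the standard basis of the slow space. Define
$$
\begin{aligned}
x_t(s)&:=\big(\zeta_t(s),\ E_sy_t\big),\qquad\zeta_t(s):=K\sum_k\Lambda^ks_k\,z(t-km)\,\xi_k,\\
\bar g_t(s)&:=\Big(K\sum_k\Lambda^ks_k\,f(t-km)\,\xi_k,\ E_s\gamma_t\Big),\qquad
\Xi_k:=\Big(\frac{K\Lambda^k}m\xi_k,\ (W_{k+1},0)\Big).
\end{aligned}
$$
Since $E_sW_{k+1}=s_k(W_{k+1},0)$, the recursions for $z$ and $y_t$ give
$$
x_{t+1}(s)=x_t(s)-\bar g_t(s)+\sum_k\chi(t-km)\,s_k\Xi_k . \tag{9}
$$
We prescribe
$$
g_\pm\big(x_t(s)\big):=\begin{cases}\bar g_t(s)\pm\Xi_k&\text{if }t=km,\\ \bar g_t(s)&\text{if }t\notin m\mathbb Z.\end{cases} \tag{10}
$$

### D.2 Cocoercivity on the Nodes

Fix $\iota\in\{\pm1\}$. Take two nodes $x=x_t(s)$ and $x'=x_{t'}(s')$ with $t'\le t$, and let $g,g'$ be the values that (10) prescribes for $g_\iota$ there.

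Advancing time by $m$ and shifting the signs multiplies all nodes and values by $\Lambda$, up to a fixed permutation of coordinates. We may therefore normalize the pair so that $-m/2\le t<m/2$. Call a normalized pair *degenerate* if $t=t'$, $s_{-1}=s'_{-1}$, and either $s_0=s_0'$ or $t\le1$.

**Lemma 6.** Let $M:=\langle g-g',x-x'\rangle$. There is an absolute constant $C_1\ge1$ such that every normalized pair satisfies $\|g-g'\|^2\le C_1\delta M$. Unless the pair is degenerate, $M\ge c\delta^{12}$.

*Proof.* **The slow contribution.** The slow part of the prescribed value is $\zeta/m$, plus an extra vector at snapshot times. Suppose that one node is at time $km$ and the other at time $km+l$, where $l\in\mathbb Z$. The extra vector of the former contributes to $M$ at least
$$
\frac{K^2\Lambda^{2k}}m\Big[8\Lambda^{-2}\big(z(m)-z(m+l)\big)-z(l)\Big]\ge\frac{K^2\Lambda^{2k}}m\,z(l).
$$
For $l\le1$ this holds because $z(l)=0$. For $l\ge2$ it follows from $\Lambda^2\le2$ and $z(l)\le1-r^l\le2\big(z(m)-z(m+l)\big)$. Consequently,
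$$
M_{\rm slow}\ge\delta^4\|\zeta-\zeta'\|^2+\mathbf 1_{t'=0}\,\frac{K^2z(t)}m . \tag{11}
$$

**Case 1: $t-t'>m/8$ or $s_{-1}\ne s'_{-1}$.** Here $\|\zeta-\zeta'\|\ge cK$. If $s_{-1}\ne s'_{-1}$ or $t'<-m$, coordinate $-1$ shows this, since $z(t+m)\ge c$. Otherwise coordinate $-2$ shows it, since
$$
z(t'+2m)-z(t+2m)\ge(r^{-m/8}-1)\,z(t+2m)\ge c .
$$

For the fast contribution, put $\phi=A_tp_t$, $\phi'=A_{t'}p_{t'}$ and $\omega_j=\langle n_j(s),n_j(s')\rangle$. Let $Y=E_s\phi-E_{s'}\phi'$ and $Y^+=E_sU\phi-E_{s'}U\phi'$. The pulse terms contribute
$$
\langle Y-(1-\beta)Y^+,Y\rangle\ge\tfrac12\big(\|Y\|^2-\|Y^+\|^2\big)=\sum_j(\omega_{j+1}-\omega_j)\phi(j)\phi'(j)\ge-C\delta^4 .
$$
Each of $u_t$ and $u_{t'}$ meets the support of at most one offset of each node. These cross terms are therefore $\mathcal O(\delta^3\cdot\delta)$. The remaining fast terms of $g$ and $g'$ have norm $\mathcal O(\delta^4)$. They are paired with fast parts of norm $\mathcal O(1)$, because $\sum_{k\le1}\delta^2\Lambda^{2k}\le C\delta$.

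Hence $M\ge(cK^2-C)\delta^4\ge\delta^4$ for large $K$. On the other hand, $\|g-g'\|^2\le C(\delta^6+K^2\delta^8)\le\delta M$ for large $m$.

**Case 2: $t-t'\le m/8$ and $s_{-1}=s'_{-1}$.** Both times lie in $[-5m/8,m/2)$. Let $\tau:=\min\{1,(t-t')/h\}$. Let $\nu=1$ if $t'<j\le t$ for some $j\in\{0,1\}$, and $\nu=0$ otherwise. We split the fast sites into three ranges.

*Sites $j\le-3m/4$.* Both $g$ and $g'$ vanish here.

*Sites $j\ge3m/4$.* With $\hat W=(W_1,0)$, the restrictions of $x$ and $g$ are $s_0b(t)\hat W$ and $(s_0\theta(t)+\iota\mathbf 1_{t=0})\hat W$. Since $\theta$ and $b$ are nonnegative and nondecreasing,
$$
\big(s_0\theta(t)-s_0'\theta(t')\big)\big(s_0b(t)-s_0'b(t')\big)\ge0 .
$$
This range therefore contributes at least $-\mathbf 1_{t'=0}\|\hat W\|^2b(t)\ge-\mathbf 1_{t'=0}\,Cz(t)/m$. For large $K$, the last term of (11) absorbs this. We now fix $K$.

Comparing the increments of $\theta$ and $z$ gives $|s_0\theta(t)-s_0'\theta(t')|\le(2m/h)\|\zeta-\zeta'\|$. So on this range $\|g-g'\|\le C\delta^3\|\zeta-\zeta'\|+C\delta^4\nu$.

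*Sites $|j|<3m/4$.* Here $E_s$ and $E_{s'}$ agree, so we may compute in $\ell^2(\mathbb Z)$. For $t'\le l\le t$, the restrictions of $y_l$ and $\gamma_l$ are
$$
\hat y_l=A_lp_l+O_{0,l},\qquad\hat\gamma_l=A_lu_l+4\delta u_0\mathbf 1_{l<0},
$$
and $b(l+m)$ is constant. It follows that $\hat y_{t'}-\hat y_t=\sum_{l=t'}^{t-1}A_lu_l$ and
$$
\hat\gamma_l=P\hat y_l-\delta\big(u_0\mathbf 1_{l\ge0}+u_1\mathbf 1_{l\ge1}\big)+\text{const}.
$$
Since $\langle Py,y\rangle\ge\beta\|y\|^2$, this range contributes at least
$$
\beta\|\hat y_t-\hat y_{t'}\|^2+\delta\sum_{j\in\{0,1\},\ t'<j\le t}\langle u_j,\hat y_{t'}-\hat y_t\rangle . \tag{12}
$$

If $t-t'\le c_0h$, then (p2) gives $\langle u_j,\hat y_{t'}-\hat y_t\rangle\ge c\delta^6(t-t')$ for every $j\in[t',t]$. By (p1), this also gives $\|\hat y_t-\hat y_{t'}\|\ge c\tau$.

If $t-t'>c_0h$, then (p2) gives $\|\hat y_t-\hat y_{t'}\|\ge c-C\delta$. By (p3), each inner product in (12) satisfies
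$$
\langle u_j,\hat y_{t'}-\hat y_t\rangle=A_{t'}\langle u_j,p_{t'}\rangle-A_t\langle u_j,p_t\rangle+\sum_{l\in\{0,1\},\ t'<l\le t}J_l\langle u_j,p_l\rangle\ge-C\beta .
$$

In both situations (12) is at least $c(\delta^5\tau^2+\delta^7\nu)$. Moreover, (p1) and $|A_t-A_{t'}|\le C\beta(t-t')+C\delta\nu$ give $\|\hat\gamma_t-\hat\gamma_{t'}\|\le C\delta^3\tau+C\delta^4\nu$.

The slow part of $g-g'$ has norm at most $\delta^4\|\zeta-\zeta'\|+CK\delta^4\nu$, because the extra vectors cancel when $t=t'=0$. Collecting all parts,
$$
\begin{aligned}
M&\ge c\big(\delta^4\|\zeta-\zeta'\|^2+\delta^5\tau^2+\delta^7\nu\big),\\
\|g-g'\|^2&\le CK^2\big(\delta^6\|\zeta-\zeta'\|^2+\delta^6\tau^2+\delta^8\nu\big).
\end{aligned}
$$
This proves the first claim. A nondegenerate pair in Case 2 has $\tau\ge1/h$ or $\|\zeta-\zeta'\|\ge z(2)=\delta^4$, which proves the second. ∎

### D.3 Proof of Theorem 3

Two small modifications give strong monotonicity and a finite dimension. Both preserve (9) and the scaling symmetry.

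First, let the offsets decay. For $0<\sigma\le1/m$ and $t\ge km+1$, multiply $O_{k,t}$ by $(1-\sigma)^{t-km-1}$, and add $\sigma$ times the resulting vector to $\gamma_t$.

Second, fold the space. For an integer $q$, add together slow coordinates that are congruent modulo $q$, and fast sites that are congruent modulo $qm$. This maps the nodes, the values and the $\Xi_k$ linearly into $\mathbb R^d$, where $d=q(2m+1)$.

To control these changes, let block $k$ consist of slow coordinate $k$ and the sites nearest to $km$. At times below $m/2$, nodes and values vanish in the blocks $k\ge2$. In block $k\le1$ they have norm at most $C_m\Lambda^k$, where $C_m$ depends only on $m$. Hence the first modification changes them by an amount that tends to zero uniformly as $\sigma\to0$. Folding is isometric on the blocks $2-q,\dots,1$, and the norms of the other blocks have a sum that tends to zero uniformly as $q\to\infty$.

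For nondegenerate normalized pairs, $M\ge c\delta^{12}$ and $\|x-x'\|$ is uniformly bounded. By Lemma 6, for small $\sigma$ and large $q$ there is thus a $\sigma'>0$ such that the modified data satisfy
$$
\langle g-g',x-x'\rangle\ge\frac1{a_0}\|g-g'\|^2+\sigma'\|x-x'\|^2,\qquad a_0:=2C_1\delta . \tag{13}
$$

In a degenerate pair, the fast parts of $x$ and $x'$ differ only in the offsets with $k\le-1$, and these are all decaying. So $g-g'$ is obtained from $x-x'$ by multiplying the slow part by $1/m$ and the fast part by $\sigma$. Folding preserves this relation, and (13) holds whenever $\sigma'\le\sigma/2$. By scaling, (13) holds for all pairs.

Inequality (13) says that $x\mapsto x-(2/a_0)g_\pm(x)$ is well defined on the nodes and has Lipschitz constant less than one. By Lemma 4 it extends to a contraction $S_\pm$ of $\mathbb R^d$. The operators $g_\pm:=\frac{a_0}2(I-S_\pm)$ are strongly monotone and $1/a_0$-cocoercive, and they take the values (10). Nodes and values tend to zero as $t\to-\infty$, so $g_\pm(0)=0$.

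Let half of the $G_i$ equal $g_+/\eta$ and the other half $g_-/\eta$. Assumption 2 holds when $\eta L\ge a_0$, which is the case if $C_*\ge2C_1$.

Now fix any sequence of indices. Set $s_k=1$ for $k<0$. For $k\ge0$, let $s_k$ be the sign of the operator sampled at time $km+1$. Start SARAH at $x_0(s)$, which does not depend on the indices. We check by induction that it visits the nodes $x_t(s)$.

At time $km$, the snapshot gives $v_{km}=\bar g_{km}(s)$. At the next step, (10) gives $v_{km+1}=\bar g_{km+1}(s)-s_k\Xi_k$. For the rest of the loop, $g_+$ and $g_-$ agree at both queried points, so $v_t=\bar g_t(s)-s_k\Xi_k$. These are exactly the updates in (9).

Finally, for $-m/2\le t<m/2$, property (p1) shows that $\bar g_t(s)$ has norm at least $c\delta^3$. This remains true after the two modifications if $\sigma$ is small and $q$ is large. By scaling,
$$
\eta\|G(x_t)\|\ge c\,\delta^3\Lambda^{t/m-1}\qquad\text{for all }t\ge0,
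$$
and $\Lambda>1$. ∎

### D.4 Proof of Corollaries 1 and 2

For $G_i(x)=Lx$, every schedule diverges when $\eta>2/L$. Together with Theorems 1–3, this proves Corollary 1.

L2S with $m=n$ uses at most three evaluations per step in expectation, after the initial $n$. Since $\|G(x_0)\|\le LR$, Theorem 1 gives the upper bound in Corollary 2.

For fixed-length SARAH, Theorem 3 forces $\eta<C_*/(Lm^{1/4})$. Take $G_i(x)=\mathrm{diag}(L,\mu)x$ with $x_0\neq0$ on the second axis. Then $x_t=(1-\eta\mu)^tx_0$ and $\eta\mu\le1/2$, so $\Omega(m^{1/4}\kappa\ln(1/\epsilon))$ steps are needed. The average cost of a step is at least $\max\{1,n/m\}$, and $m^{1/4}\max\{1,n/m\}\ge n^{1/4}$. ∎

## E Technical Proofs in Section 3.4

Consider one loop as in Appendix A. Let its length $N$ be uniform on $\{t_0,\dots,m\}$, where $t_0=m-w+1$, and independent of the indices. Put $\bar Q:=\mathbb E\,Q_{0,N}$. As $Q_{0,t}$ is nondecreasing in $t$,
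$$
Q_{0,t_0}\le\bar Q,\qquad\sum_{t=1}^mQ_{0,t}\le m\bar Q .
$$

For $t<m$, the martingale property gives $\mathbb E\langle e_t,x_{t+1}\rangle=\mathbb E\langle e_{t+1},x_{t+1}\rangle$. Since $v_t=x_t-x_{t+1}$, averaging over $N$ produces a telescoping sum:
$$
w\,\mathbb E\langle e_N,v_N\rangle=\mathbb E\langle e_{t_0},x_{t_0}\rangle-\mathbb E\langle e_m,x_{m+1}\rangle .
$$
By Lemma 5, the first term is at most $m\bar Q$ in absolute value.

For the second term, let $I_j:=\{1\le s\le m:\ 2^j\le m+1-s<2^{j+1}\}$ and $q_j:=\sum_{s\in I_j}\mathbb E\|\Delta_s\|^2$. For nonempty $I_j$, put $s_j:=\min I_j-1$. The increment of $e$ over $I_j$ has mean zero given $\mathcal F_{s_j}$, and its $L^2$ norm is at most $\sqrt{q_j}$. By (4) and (5),
$$
\|x_{m+1}-x_{m+1|s_j}\|_{L^2}\le\sum_{i\le j}2^{i+1}\sqrt{q_i}.
$$
Summing over $j$ and applying Cauchy–Schwarz,
$$
|\mathbb E\langle e_m,x_{m+1}\rangle|\le2\sum_{i\le j}2^{(i-j)/2}\sqrt{2^iq_i}\sqrt{2^jq_j}\le7\sum_j2^jq_j\le7\sum_{t=1}^mQ_{0,t}\le7m\bar Q .
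$$

Hence $|\mathbb E\langle e_N,v_N\rangle|\le8m\bar Q/w$. Using $g(x_N)=v_N-e_N$, inequality (4) and $a\le w/(34m)$,
$$
\mathbb E\|g(x_N)\|^2\le\|g(x_0)\|^2-\frac{\bar Q}a+\frac{17m}w\bar Q\le\|g(x_0)\|^2-\frac{\bar Q}{2a}.
$$
The expected values of $\bar Q$ over all loops therefore sum to at most $2a\|g(x_0)\|^2$. Averaging (6) over $N$ and summing over the loops gives (8), which proves Theorem 4. ∎
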